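# A Short Proof of Support Recovery for Group Splicing

Claude

*Autonomous unpublished manuscript*

## Abstract

Group splicing is a local search for best group subset selection. Zhang, Zhu, Zhu and Wang showed that its output contains every true group with high probability when the model size is at least the number $s$ of true groups. They assume sub-Gaussian errors, a sparse Riesz condition, a correlation bound, a small stopping threshold and a minimum signal. We give a short proof from the same assumptions, based on three estimates for one gradient step and a single union bound. Like the original proof, ours needs exchanges of up to $s$ groups to be allowed. The original statement omits this requirement, and we show that it is false without a restriction of this kind. The requirement can be dropped when group sizes differ by at most a factor of two.

## 1 Introduction

We observe a response $y\in\mathbb R^n$ from the model

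$$y=\sum_{j=1}^J X_{G_j}\beta^*_{G_j}+\varepsilon ,$$

in which the design $X\in\mathbb R^{n\times p}$ is fixed, the groups $G_1,\dots,G_J$ partition the $p$ predictors, and only $s$ groups have nonzero coefficients. Best group subset selection looks for the $T$ groups with the smallest least-squares loss. The problem is NP-hard in general [Natarajan, 1995], so it is often replaced by a penalized one such as the group Lasso [Yuan and Lin, 2006].

Splicing keeps the size constraint and repeatedly exchanges weak selected variables for promising unselected ones. Zhu et al. [2020] introduced it for single variables, Zhang et al. [2021, 2023] extended it to groups, and Zhu et al. [2024] treated general losses. The central result of Zhang et al. [2021] is their Theorem 1, which says that the output misses no true group. Its proof divides the groups into eight classes, bounds the true signal lost in each direction of an exchange, and compares two projected residuals. Three preparatory lemmas supply the Schur complement estimates and the tail bounds for projected noise.

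Our route comes from the analysis of hard thresholding, and the closest work is Jain et al. [2011]. They view an exchange as partial thresholding of a gradient step and bound the decrease of the loss through that step. We take both ideas from them. The descent inequality we use is the majorization of Blumensath and Davies [2008], and comparing missed with false coordinates is also central to Foucart [2011]. Shen and Li [2017] study support recovery for partial thresholding. These analyses rank single coordinates by magnitude, whereas group splicing ranks groups by scores divided by group size. Exchanging as many groups as are currently missed is an idea from the original splicing proofs.

This paper contributes the following.

- We prove Theorem 1 of Zhang et al. [2021] under their Conditions (C1)–(C5), for maximum exchange size $C_{\max}\ge s$. The main observation is that, with the right step size, one bound controls the gradient step on all small sets of irrelevant groups, selected or not. No projection matrices are needed, and the noise is handled once. The proof also gives a weaker correlation condition.
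- We show that the same conditions suffice for every $C_{\max}\ge1$ when the largest group is at most twice the size of the smallest.
- We show that some restriction is necessary. For each fixed $C_{\max}$, we construct a problem that satisfies (C1)–(C5) and on which the algorithm fails.

We do not revisit their results on information criteria or linear convergence.

### 1.1 Organization

Section 2 describes the algorithm, Section 3 states the results, and Section 4 concludes. The proofs are in the appendix. Sections A.1–A.3 contain the whole proof of the main theorem.

### 1.2 Notations

Let $\mathcal A^*$ be the set of true groups, so $|\mathcal A^*|=s$. Let $p_j=|G_j|$, with extremes $p_{\max}$ and $p_{\min}$, and let $t=\sqrt{p_{\max}/p_{\min}}$. For $u\in\mathbb R^p$ and a set $U$ of groups, $u_U\in\mathbb R^p$ agrees with $u$ on those groups and is zero elsewhere. We write $u_j=u_{\{j\}}$, and all vector norms are Euclidean. Put

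$$\Sigma=X^\top X/n,\qquad \xi=X^\top\varepsilon/n,\qquad \vartheta=\min_{j\in\mathcal A^*}\|\beta_j^*\|^2,\qquad L(\beta)=\frac1{2n}\|y-X\beta\|^2 .$$

The minimum of $L$ over vectors supported on $\mathcal A$ is denoted $L(\mathcal A)$. As in Zhang et al. [2021], each group is orthonormalized, so the diagonal blocks of $\Sigma$ are identity matrices.

## 2 Methodology

Given a set $\mathcal A$ of $T$ groups, let $\beta$ be the least-squares fit on $\mathcal A$ and let $d=X^\top(y-X\beta)/n$. Then $d_{\mathcal A}=0$. The *score* of group $j$ is $\|\beta_j\|^2/p_j$ if $j\in\mathcal A$, and $\|d_j\|^2/p_j$ otherwise.

For $1\le C\le\min\{T,J-T\}$, form $\tilde{\mathcal A}_C$ by replacing the $C$ lowest-scoring groups in $\mathcal A$ with the $C$ highest-scoring groups outside it. Ties are broken arbitrarily.

**Algorithm 1** (GSplicing; Zhang et al., 2021). The inputs are $T$, a threshold $\pi_T\ge0$, a maximum exchange size $C_{\max}$ and an initial set $\mathcal A$ of size $T$.

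1. Among the admissible $C\le C_{\max}$, find the largest with $L(\mathcal A)-L(\tilde{\mathcal A}_C)>\pi_T$.
2. If there is one, replace $\mathcal A$ by $\tilde{\mathcal A}_C$ and return to step 1. Otherwise output $\hat{\mathcal A}=\mathcal A$ and its least-squares fit.

The default initial set consists of the $T$ groups with the largest $\|X_{G_j}^\top y\|^2/p_j$. The loss strictly decreases, so the algorithm stops. Our recovery proofs use only the stopping rule:

$$L(\hat{\mathcal A})-L(\tilde{\mathcal A}_C)\le\pi_T\quad\text{for every admissible } C\le C_{\max}, \tag{1}$$

where the candidates are formed from $\hat{\mathcal A}$.

## 3 Theoretical properties

We use the conditions of Zhang et al. [2021].

**(C1)** The errors are i.i.d. and centered, with $P(|\varepsilon_i|>x)\le2e^{-x^2/\sigma^2}$ for $x\ge0$.

**(C2)** There are $0<c_*\le c^*$ such that $c_*\|u\|^2\le u^\top\Sigma u\le c^*\|u\|^2$ whenever $u$ is supported on at most $2T$ groups.

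Let $\omega$ be a constant such that $\|(\Sigma u_V)_U\|\le\omega\|u_V\|$ for all $u$ and all disjoint sets $U,V$ of at most $T$ groups each.

**(C3)** For some $0<\eta<1$,

$$0<\frac{2c^*[(1+\eta)(1+t)\omega]^2}{(1-\eta)(c_*-\omega^2/c_*)^3}<1 .$$

**(C4)** $\pi_T=O(Tp_{\max}\log(nJ)/n)$.

**(C5)** $Tp_{\max}\log(nJ)/n=o(\vartheta)$.

Unspecified constants may depend on $c_*,c^*,\omega,t$ and $\sigma$, which we treat as fixed. The quantity that governs our argument is

$$\lambda=t\,c^*\omega/c_*^2 .$$

### 3.1 Support recovery

The first lemma is deterministic. It bounds the gain from one exchange at any set that misses a true group.

**Lemma 1.** *Assume (C2) and $T\ge s$. Let $0\le\nu<c_*$, and suppose that*

$$\|\xi_U\|\le\nu\sqrt\vartheta\quad\text{whenever } |U|\le2T. \tag{2}$$

*Put $a=(c_*-\nu)/c^*$ and $b=(\omega+\nu)/c_*$. If $|\mathcal A|=T$ and $M=\mathcal A^*\setminus\mathcal A$ has $m\ge1$ elements, then*

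$$L(\mathcal A)-L(\tilde{\mathcal A}_m)\ge\frac{c^*}{2}\,(a^2-t^2b^2)\,\|\beta^*_M\|^2 .$$

At $\nu=0$, the factor $a^2-t^2b^2$ is positive exactly when $\lambda<1$. The second lemma derives this from (C3).

**Lemma 2.** *Assume (C2) and (C3). Then (C2) still holds after $c_*$ is replaced by $\max\{c_*,1-2\omega\}$ and $c^*$ by $\min\{c^*,1+2\omega\}$. With these bounds,*

$$\lambda^2<\frac{t^2(t+4)}{2(t+1)^3}<\frac23 .$$

**Theorem 1.** *Assume (C1)–(C5), $T\ge s$ and $C_{\max}\ge s$. There is a constant $K>0$ such that, for all large $n$ and any initial set,*

$$P(\hat{\mathcal A}\supseteq\mathcal A^*)\ge1-2p\exp\Big\{-\frac{Kn\vartheta}{Tp_{\max}}\Big\}.$$

*If $T=s$, the same bound holds for $P(\hat{\mathcal A}=\mathcal A^*)$. Both statements remain true with (C3) replaced by $\lambda<1$.*

Zhang et al. [2021] bound the failure probability by $\delta_1+\delta_2$, where $\delta_2=O(Jp_{\max}\exp\{-C_2n\vartheta/(Tp_{\max})\})$. Since $p\le Jp_{\max}$, our bound has the form of $\delta_2$ alone. It tends to zero by (C5), because $p\le nJ$.

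For equal group sizes, let $\delta=\max\{1-c_*,c^*-1\}$. One can take $\omega\le\delta$, and then $\lambda<1$ whenever $\delta<1/3$. This improves the sufficient condition $\delta\le0.2055$ of Zhang et al. [2021] and matches the constant in Corollary 7 of Jain et al. [2011].

Each accepted exchange lowers the loss by more than $\pi_T$, and the initial loss is at most $\|y\|^2/(2n)$. This gives the following consequence.

**Corollary 1.** *Under the assumptions of Theorem 1, let $T=s$ and $\pi_T>0$. Algorithm 1 makes at most $\|y\|^2/(2n\pi_T)$ exchanges. With probability tending to one, it returns the least-squares estimator on $\mathcal A^*$.*

### 3.2 The maximum exchange size

The hypothesis $C_{\max}\ge s$ is absent from the statement in Zhang et al. [2021]. Their proof relies on it, since it exchanges as many groups as are missed, and that number can be $s$. Zhu et al. [2024] make the corresponding choice explicit. For groups of similar size, the hypothesis is unnecessary.

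**Theorem 2.** *Assume (C1), (C2), (C4), (C5) and $T\ge s$. Suppose either that $t\lambda<1$, or that (C3) holds and $p_{\max}\le2p_{\min}$. Then the probability bounds of Theorem 1 hold for every $C_{\max}\ge1$.*

For arbitrary group sizes it cannot simply be deleted.

**Proposition 1.** *Fix any $C_{\max}\ge1$. There is a sequence of problems with $t=10$ and $T=s=26C_{\max}+1$ that satisfies (C1)–(C5) and for which Algorithm 1, started from the default set, has $P(\hat{\mathcal A}\supseteq\mathcal A^*)\to0$.*

The failure is caused by dividing the scores by $p_j$. The later version [Zhang et al., 2023] omits this division, so Proposition 1 does not apply to it. For those scores, the proofs of Theorems 1 and 2 hold with $t=1$, and $c^*\omega<c_*^2$ is a sufficient correlation condition for every $C_{\max}$.

## 4 Conclusion

Support recovery for group splicing follows from one comparison: a gradient step is large on the missed groups and small on the irrelevant ones. Under (C1)–(C5) and $T\ge s$, this forces a profitable exchange with high probability, provided that $C_{\max}\ge s$ or $p_{\max}\le2p_{\min}$. We have not determined the largest size ratio for which (C3) suffices with single exchanges.

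## A Proof

### A.1 Proof of Lemma 1

Let $\beta$ and $d$ be as in Section 2, and put

$$z=\beta+d/c^*,\qquad h=\beta^*-\beta,\qquad \rho=\|\beta_M^*\| .$$

Then $d=\Sigma h+\xi$, $h=h_{\mathcal A}+h_M$ and $\|h_M\|=\rho\ge\sqrt\vartheta$. By (2), every noise term below has norm at most $\nu\rho$. Also $z=\beta$ on $\mathcal A$ and $z=d/c^*$ off $\mathcal A$. Hence, both inside $\mathcal A$ and outside it, the scores rank the groups by $\|z_j\|^2/p_j$.

**Step 1: descent.** For any set $\mathcal B$ of $T$ groups,

$$L(\mathcal A)-L(\mathcal B)\ge\frac{c^*}{2}\big(\|z_{\mathcal B}\|^2-\|z_{\mathcal A}\|^2\big). \tag{3}$$

Indeed, $v=z_{\mathcal B}-\beta$ is supported on at most $2T$ groups, so (C2) gives

$$L(z_{\mathcal B})-L(\beta)\le-d^\top v+\frac{c^*}{2}\|v\|^2=\frac{c^*}{2}\big(\|z_{\mathcal B}-z\|^2-\|\beta-z\|^2\big).$$

Now use $\beta=z_{\mathcal A}$ and $L(\mathcal B)\le L(z_{\mathcal B})$.

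**Step 2: $z$ is large on the missed groups.** Since $d_{\mathcal A}=0$ and $\|h\|\ge\rho$,

$$\rho\|d_M\|\ge d^\top h=h^\top\Sigma h+\xi^\top h\ge(c_*-\nu)\|h\|^2\ge(c_*-\nu)\rho^2 .$$

Therefore

$$\|z_M\|\ge a\rho. \tag{4}$$

**Step 3: $z$ is small on irrelevant groups.** For any set $U$ of at most $T$ groups disjoint from $\mathcal A^*$,

$$\|z_U\|\le b\rho. \tag{5}$$

To see this, let $w=\Sigma h_M+\xi$, so that $d=\Sigma h_{\mathcal A}+w$. Both $\mathcal A$ and $U$ are disjoint from $M$. Hence $\|w_{\mathcal A}\|$ and $\|w_U\|$ are at most $(\omega+\nu)\rho=c_*b\rho$.

The equation $d_{\mathcal A}=0$ reads $(\Sigma h_{\mathcal A})_{\mathcal A}=-w_{\mathcal A}$, so (C2) gives $\|h_{\mathcal A}\|\le b\rho$. On $U$ we have $\beta=-h_{\mathcal A}$, and thus

$$c^*z_U=\big((\Sigma-c^*I)h_{\mathcal A}\big)_U+w_U .$$

By (C2), the principal submatrix of $\Sigma-c^*I$ on $\mathcal A\cup U$ has norm at most $c^*-c_*$. Consequently $c^*\|z_U\|\le(c^*-c_*)b\rho+c_*b\rho=c^*b\rho$, which is (5).

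**Step 4: the exchange.** Take $\mathcal B=\tilde{\mathcal A}_m$, which is defined because $m\le\min\{T,J-T\}$. Inside $\mathcal A$, the set $\mathcal B$ holds the $T-m$ best groups, while $\mathcal A^*$ holds $s-m\le T-m$ groups. Outside $\mathcal A$, it holds the $m$ best groups, while $\mathcal A^*$ holds $m$ groups.

So each $i\in\mathcal A^*\setminus\mathcal B$ can be matched to a distinct $j\in\mathcal B\setminus\mathcal A^*$ on the same side whose score is at least as high. For such a pair, $\|z_i\|^2\le t^2\|z_j\|^2$. Summing gives $\|z_{\mathcal A^*\setminus\mathcal B}\|^2\le t^2\|z_{\mathcal B\setminus\mathcal A^*}\|^2$. By (4) and (5),

$$\begin{aligned}
\|z_{\mathcal B}\|^2-\|z_{\mathcal A}\|^2
&=\|z_M\|^2-\|z_{\mathcal A\setminus\mathcal A^*}\|^2+\|z_{\mathcal B\setminus\mathcal A^*}\|^2-\|z_{\mathcal A^*\setminus\mathcal B}\|^2\\
&\ge a^2\rho^2-b^2\rho^2-(t^2-1)b^2\rho^2=(a^2-t^2b^2)\rho^2 .
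\end{aligned}$$

Inserting this into (3) proves the lemma. ∎

### A.2 Proof of Lemma 2

We first repeat, for groups, the averaging argument of Bandeira et al. [2013, Lemma 11]. Let $u$ be a unit vector supported on $2T$ groups, adding empty groups if necessary. Split these groups uniformly at random into halves $U$ and $V$. Two distinct groups are separated with probability $T/(2T-1)>1/2$, and the diagonal blocks of $\Sigma$ are identities. Hence

$$\tfrac12\,|u^\top\Sigma u-1|\le\big|E[2u_U^\top\Sigma u_V]\big|\le\omega\,E\big[2\|u_U\|\|u_V\|\big]\le\omega .$$

This justifies the new bounds, which satisfy $c^*-c_*\le4\omega$.

Write $\kappa=c^*/c_*$ and $q=\omega/c_*$. Condition (C3) implies $2\kappa(1+t)^2q^2<1$, and tightening the bounds preserves this inequality. Since $\kappa\ge1$, it gives $4q<3/(1+t)$. Therefore

$$\kappa\le1+4q<\frac{t+4}{t+1},\qquad \lambda^2=t^2\kappa\cdot\kappa q^2<\frac{t^2(t+4)}{2(t+1)^3}. \tag{6}$$

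The last expression is below $2/3$ because $3t^3+12t^2<4(t+1)^3$. ∎

### A.3 Proof of Theorem 1

By Lemma 2 we may assume $\lambda<1$. By continuity, fix $\nu\in(0,c_*)$ so that $\Gamma=c^*(a^2-t^2b^2)/2$ is positive. Conditions (C4) and (C5) give $\pi_T<\Gamma\vartheta$ for large $n$.

Under (C1), Hoeffding's inequality [Vershynin, 2018, Proposition 2.5.2 and Theorem 2.6.3] states that

$$P(|v^\top\varepsilon|>x)\le2\exp\{-c_0x^2/(\sigma^2\|v\|^2)\}$$

for every fixed $v\ne0$ and $x>0$, where $c_0>0$ is absolute. Apply it to the $p$ columns of $X/n$, each of squared norm $1/n$, with $x^2=\nu^2\vartheta/(2Tp_{\max})$. A union bound shows that (2) fails with probability at most $2p\exp\{-Kn\vartheta/(Tp_{\max})\}$, where $K=c_0\nu^2/(2\sigma^2)$.

Suppose that (2) holds and $\hat{\mathcal A}$ misses $m\ge1$ true groups. Then $m\le s\le C_{\max}$, and Lemma 1 gives

$$L(\hat{\mathcal A})-L(\tilde{\mathcal A}_m)\ge\Gamma\vartheta>\pi_T,$$

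which contradicts (1). Thus $\hat{\mathcal A}\supseteq\mathcal A^*$, with equality if $T=s$. ∎

*Remark.* Under (C3) the constants can be made explicit. By (6), $\kappa<5/2$. The choice $\nu=c_*/(40t)$ gives $a\ge0.975/\kappa$ and $tb<0.88/\kappa$. As $c^*\ge1$, we obtain $\Gamma>1/100$. So the bound holds for every $n$ with $\pi_T\le\vartheta/100$, and $K$ can be taken to be an absolute constant divided by $\sigma^2t^2$.

### A.4 Proof of Theorem 2

If $t^2\le2$, then $t^2(t+4)<(t+1)^3$. Under (C3), Lemma 2 then gives $\lambda^2<1/2$, so $t\lambda<1$. It therefore suffices to treat the case $t\lambda<1$, in which we can fix $\nu\in(0,c_*)$ with $a>t^2b$.

Assume (2) and keep the notation of A.1. Let $i$ leave and $j$ enter in the exchange $\tilde{\mathcal A}_1$. Group $j$ scores at least as high as each of the $m$ groups of $M$. Group $i$ scores no higher than any group of $\mathcal A\setminus\mathcal A^*$, and there are at least $m$ of these. By (4) and (5),

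$$\|z_j\|^2\ge\frac{a^2\rho^2}{mt^2},\qquad \|z_i\|^2\le\frac{t^2b^2\rho^2}{m}.$$

Since $\rho^2\ge m\vartheta$, inequality (3) gives

$$L(\mathcal A)-L(\tilde{\mathcal A}_1)\ge\frac{c^*(a^2-t^4b^2)}{2t^2}\,\vartheta .$$

The rest is as in A.3, using (1) with $C=1$. ∎

### A.5 Proof of Proposition 1

**The design.** Take $C_{\max}$ mutually orthogonal copies of the following block. It has true groups $e_1,\dots,e_{25},g$ of size $100$ and irrelevant groups $f_1,\dots,f_{25},u$ of size $1$. In each large group, only the first column has a nonzero coefficient or a correlation with another group, and the group's name also denotes that column.

The coefficients are $1$ on each $e_i$ and $1/5$ on $g$. Up to symmetry, the nonzero off-diagonal entries of $\Sigma$ are

$$\Sigma(e_i,f_i)=1/40,\qquad \Sigma(e_i,u)=1/200 .$$

The operator norm of $\Sigma-I$ is $\sqrt2/40<0.04$. Hence (C2) and (C3) hold with $c_*=0.96$, $c^*=1.04$, $\omega=0.04$, $t=10$ and $\eta=0.1$.

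**A wrong stopping point.** First ignore the noise, and let $\mathcal A$ consist of all groups of types $f$ and $g$. The columns of types $f$, $g$ and $u$ are mutually orthogonal, and the square roots of the scores are as follows.

| Type | $g$ (selected) | $f$ (selected) | $e$ (unselected) | $u$ (unselected) |
|---|---|---|---|---|
| Square root of score | $1/50$ | $1/40$ | less than $1/10$ | $1/8$ |

For $C\le C_{\max}$, the exchange therefore replaces $C$ groups of type $g$ by $C$ groups of type $u$. This raises the loss by $C(1/25-1/64)/2$.

**The initial set.** Add one true group $x$ of size $1$, and include it in $\mathcal A$. Give it coefficient $H$, correlation $\alpha>0$ with every $f$ and $g$, and no other correlation. Now $|\mathcal A|=s=26C_{\max}+1$.

The scores of the other groups do not depend on $H$, and neither do the losses of sets containing $x$. Fix $\alpha$ small enough to preserve all the strict inequalities above. Then fix $H$ so large that $x$ has the highest score in $\mathcal A$ and $\mathcal A$ is the default initial set. The latter is possible because $\|X_{G_j}^\top y\|$ grows with $H$ exactly when $j\in\mathcal A$.

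**The noise.** For each $n\ge p$, choose $X$ with $X^\top X/n=\Sigma$. Take standard normal errors and any $\pi_T\ge0$ satisfying (C4). Condition (C5) holds because $T$, $J$, $p_{\max}$ and $\vartheta$ are fixed.

Scores and loss differences are continuous functions of $X^\top y/n=\Sigma\beta^*+\xi$, and $\xi\to0$ in probability. So, with probability tending to one, the algorithm starts at $\mathcal A$ and accepts no exchange. Its output then misses every $e_i$. ∎
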